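# Counting Score Evaluations for Cardinality Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model trained on a table can estimate the selectivity of a query by generating rows, at a cost of about $1/s$ rows for selectivity $s$. Each score evaluation, however, is an average over the whole table, so one may hope to count with far fewer. We determine when this is possible. For a fixed query on finitely valued attributes, a table with $d\gtrsim\log(1/s)$ attributes, and a network with score matching loss $L\ll s$, the optimal number of score evaluations for constant Q-error is
$$\min\{1/s,\ 1+d^{D}L/s^{2}\}$$
up to factors polylogarithmic in $d$, $1/s$ and the number of rows. Here $D$ is a polynomial degree attached to the query. For a range query it is the number of attribute values that the predicates reject.

We also show that on finely valued attributes, in any dimension $d\ge2$, a single range predicate can require nearly $1/s$ evaluations even when the loss is an arbitrarily high power of $s$. After a change of encoding, a polynomially small loss makes polylogarithmically many evaluations sufficient.

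## 1 Introduction

Score-based diffusion models represent a distribution by the gradients of its smoothed log-densities. Mu et al. [1] brought them to cardinality estimation with ADC, which converts scores into pointwise densities and integrates these over the queried region by importance sampling. They single out this integration as the step that work on image generation had no reason to study, and they treat latency as a central constraint.

This suggests a question: *how many evaluations of a trained score network does one selectivity require?* Three things make the answer unclear.

First, accuracy is measured by Q-error, a ratio. An error that is harmless for generating typical rows can exceed the whole answer to a selective query.

Second, training controls the network only on average. A rare group of rows can hide where the network is wrong.

Third, a score reveals a posterior mean, whereas a predicate is a nonlinear function of the row. Passing from one to the other requires differentiating the network, which amplifies its errors.

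Our main theorem accounts for all three. Section 2 defines the cost and the degree $D$ precisely. The table has at most $N$ distinct rows, and selectivities below $s$ are rounded up to $s$.

**Theorem 1.1.** *Fix a query of degree $D$ and a target Q-error $Q>1$. There is a constant $C$, depending only on the query and $Q$, with the following property. Let $s\le1/C$, $d\ge C\log(1/s)$, $N\ge C/s$ and $\lambda=\log(Nd/s)$. If $L\le s/\lambda^C$, then*
$$\lambda^{-C}B\le \mathrm{Cost}\le\lambda^{C}B,\qquad B=\min\Big\{\frac1s,\ 1+\frac{d^DL}{s^2}\Big\}.$$
*If $L\ge Cs$, no number of evaluations suffices.*

The four resulting regimes are listed in **Table 1**.

**Table 1: Optimal cost, up to powers of $\lambda$**

| Loss | Score evaluations |
|---|---|
| $L\le s^2/d^D$ | $1$ |
| $s^2/d^D\le L\le s/d^D$ | $d^DL/s^2$ |
| $s/d^D\le L\ll s$ | $1/s$ |
| $L\gg s$ | impossible |

The paper makes three contributions.

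1. *An estimator faster than sampling.* We read the posterior probability of the query off the network and use it to clone promising reverse trajectories. No additional training is needed, and the network is assumed neither smooth nor pointwise accurate.
2. *A matching lower bound.* It holds for every fixed query and every adaptive algorithm, even one that may also draw true rows and look up exact row frequencies.
3. *A separation between encodings.* On finely valued numeric attributes, as used by ADC, sampling is nearly optimal for a single range predicate. Storing threshold indicators instead can reduce the number of evaluations from polynomial to polylogarithmic.

## 2 Background and Related Work

### 2.1 Cardinality Estimation

**2.1.1 Problem Formulation.** A *table* is a probability distribution $\mu$ on $[0,1]^d$ with at most $N$ atoms, called rows. A *query* consists of a finite set $\Omega\subset[0,1]^k$, known to contain the first $k$ attributes of every row, and a subset $\emptyset\ne V\subsetneq\Omega$. Its selectivity $\mu(V)$ is the probability that those attributes lie in $V$. The other attributes are unrestricted.

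The Q-error of an estimate $\hat S$ is the ratio of the larger to the smaller of $\max\{\hat S,s\}$ and $\max\{\mu(V),s\}$. The floor $s$ generalizes the convention of replacing a zero count by one.

The *degree* $D$ of the query is the least degree of a polynomial that is positive on $V$ and zero on $\Omega\setminus V$. Clearly $1\le D<\infty$. All theorems are proved in Appendix A.

**Theorem 2.1.**

1. *There are distributions $\alpha,\beta$ on $\Omega$ that agree on all polynomials of degree less than $D$ and satisfy $\beta(V)=0<\alpha(V)$.*
2. *If $\Omega=\prod_iA_i$ and $V=\prod_i(A_i\cap B_i)$ for intervals $B_i$, then $D=\sum_i|A_i\setminus B_i|$.*

For example, a conjunction of $r$ Boolean predicates has degree $r$.

**2.1.2 Current Methods.** Uniform sampling reaches constant Q-error with on the order of $1/s$ rows [2]. The high-accuracy sampler of Chen, Chewi, Daskalakis and Rakhlin [3] has cost governed by an intrinsic dimension, which is $O(\log N)$ for a table. Combining the two gives $\tilde O(1/s)$ evaluations, the best earlier guarantee we know under an $L^2$ loss alone.

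Rare events of diffusion models have also been approached through moment-based guidance [4], a separately learned conditional probability [5], and sequential Monte Carlo [6]. Moitra, Risteski and Rohatgi [7] obtain linear tilts by shifting the argument of the score, a fact we also use. They give algorithms and hardness results for quadratic tilts with exact scores, and leave the effect of score errors open.

Gupta et al. [8] prove that conditioning on polynomially many measurements is cryptographically hard. Our lower bounds are unconditional in the oracle model and need only one predicate. For unconditional sampling, Xun and Price [9] prove query lower bounds, and Wang and Zhang [10] determine a tradeoff between score accuracy and the number of evaluations. We know of no earlier tight tradeoff for the probability of a region.

### 2.2 Score-Based Diffusion Models

**2.2.1 Forward and Backward Process.** We use the variance exploding scheme $p_t=\mu*\mathcal N(0,tI)$, to which the variance preserving scheme reduces by rescaling. With $\gamma=1/t$, the backward process takes the stochastic localization form [11]
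$$Y_\gamma=\gamma X+W_\gamma,\qquad X\sim\mu,$$
where $W$ is an independent Brownian motion. Given the path up to $\gamma$, with $Y_\gamma=y$, the posterior of $X$ is
$$\pi_{y,\gamma}(x)\propto\mu(x)\exp(y\cdot x-\gamma\|x\|^2/2).$$
Its mean $m(y,\gamma)$ satisfies $\nabla\log p_t(x)=(m(x/t,1/t)-x)/t$. A score network is therefore the same thing as a data prediction network $\hat m(y,\gamma)$.

**2.2.2 Loss and Cost.** The loss of a network is the likelihood-weighted score error of [12], which is also the objective in [1]:
$$\mathcal L(\mu,\hat m)=\frac12\int_0^\infty e(\gamma)^2\,d\gamma,\qquad e(\gamma)^2=\mathrm E\|\hat m(Y_\gamma,\gamma)-m(Y_\gamma,\gamma)\|^2 .$$
In terms of $t$, this is half the time integral of the mean squared score error. It is unchanged by rescaling space. We allow any measurable $\hat m$ and assume $\hat m\in[0,1]^d$, since projection only lowers the loss.

A *call* evaluates $\hat m$ at one pair $(y,\gamma)$. The *cost* is the least worst-case number of calls with which a randomized adaptive algorithm achieves Q-error at most $Q$, with probability at least $2/3$, for every table and every network with $\mathcal L\le L$. The algorithm knows $d,N,s,L,Q$ and the query.

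Our estimator has three modules: the *Path Simulator*, the *Moment Estimator* and the *Selectivity Estimator*. Sections 3 to 5 describe them in turn, and Section 6 proves the lower bounds.

## 3 The Path Simulator

### 3.1 Parameter Choice

Let $\ell$ be large, let $\Gamma\ge1$, and set $\rho=\ell^{-7}$. Draw $U$ uniformly from $[0,1]$ and put
$$\gamma_0=0,\qquad \gamma_j=\frac{e^{\rho(j-1+U)}}{d\ell^{12}}\quad(1\le j\le T),\qquad T=1+\lceil\rho^{-1}\log(d\Gamma\ell^{12})\rceil .$$
Then $\Gamma\le\gamma_T\le2\Gamma$. The steps $h_j=\gamma_{j+1}-\gamma_j$ satisfy $\rho\gamma_j\le h_j\le2\rho\gamma_j$ for $j\ge1$.

The random offset prevents the network's errors from concentrating on the grid. Indeed, a change of variables shows that the grid loss $\Lambda=\sum_{j=1}^{T-1}h_je(\gamma_j)^2$ obeys
$$\mathrm E_U\Lambda\le\frac{e^\rho-1}{\rho}\cdot2L\le4L.\tag{1}$$

Starting from $y_0=0$, with the convention $\hat m(\cdot,0)=0$, we take Euler steps
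$$y_{j+1}=y_j+h_j\hat m(y_j,\gamma_j)+\sqrt{h_j}\,z_j,\qquad z_j\sim\mathcal N(0,I).\tag{2}$$

### 3.2 Error Analysis

The discretization error of (2) in total variation may be far larger than $s$. What makes it usable is that almost all of this error is multiplicative.

For fixed $U$, let $\hat{\mathrm P}$ be the law of (2) and let $\mathrm P$ be the law of $(Y_{\gamma_j})_{j\le T}$. Write $u_j=\pi_{y_j,\gamma_j}(V)$, which is a martingale under $\mathrm P$.

**Theorem 3.1.** *Let $0<\eta\le1/100$ and $\ell\ge\ell_0(\eta)$, and suppose $N,d\Gamma\le e^{\ell/2}$. Then $T\le\ell^8$, and there is a family of good prefixes $(y_0,\dots,y_j)$, closed under truncation, such that:*

1. *On a good prefix, the ratio of its densities under $\hat{\mathrm P}$ and $\mathrm P$ lies in $[e^{-\eta},e^\eta]$.*
2. *On a good prefix with $j\ge1$, we have $u_j\le3u_{j-1}+2e^{-\ell}$.*
3. *Under either law, the whole path is good with probability at least $1-\delta$, where $\delta=\ell^{12}\Lambda+e^{-\ell/3}$.*

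## 4 The Moment Estimator

### 4.1 Model Design

We would like to favor trajectories with large $u_j$, and for this purpose a constant-factor approximation is enough. By the definition of $D$, there are a polynomial $f$ of degree $D$ and a constant $c_V>0$ with $c_V\mathbf 1_V\le f\le\mathbf 1_V$ on $\Omega$. Let $g(y,\gamma)$ be the posterior mean of $f$, and let $g_j=g(y_j,\gamma_j)$. Then
$$c_Vu_j\le g_j\le u_j.\tag{3}$$

The derivatives of $m$ are the posterior cumulants, an identity studied in [13] and applied to trained denoisers in [14]. Hence $g$ is a polynomial in the derivatives of $m$ of order less than $D$. The loss says nothing about derivatives of $\hat m$, so we differentiate an interpolant of its values at nearby points.

**Theorem 4.1.** *For all large $\ell$ and every $\gamma>0$, there is a deterministic rule that makes $O(\ell)$ calls and returns $\hat g(y,\gamma)\in[0,1]$ with*
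$$\mathrm E\big(\hat g(Y_\gamma,\gamma)-g(Y_\gamma,\gamma)\big)^2\le\ell^{C}\big(1+\gamma^{-(D-1)}\big)\big(e(\gamma)^2+de^{-2\ell}\big).$$
*The constants depend only on the query.*

### 4.2 Where the Dimension Enters

On the grid we have $e(\gamma_j)^2\le\Lambda/(\rho\gamma_j)$ and $\gamma_j\ge1/(d\ell^{12})$. Writing $\hat g_j=\hat g(y_j,\gamma_j)$, we obtain
$$\mathrm E(\hat g_j-g_j)^2\le\ell^{C}d^D(\Lambda+e^{-2\ell}),\qquad1\le j<T.\tag{4}$$

The factor $d^D$ arises near $t=d$. At that noise level the unqueried attributes can already determine which group of rows a trajectory is heading to, while the queried attributes are barely visible. Thus small errors at large $t$, the range that ADC assigns to its lighter network, can be the expensive ones for counting.

## 5 The Selectivity Estimator

### 5.1 Splitting with a Noisy Guide

Cloning promising trajectories is the classical splitting method [15, 16]. The difficulty here is that the error of our guide $\hat g_j$ may be much larger than the mean of $g_j$. We therefore ignore the guide below a threshold $\tau$.

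Suppose that $\mu(V)\le b$ and that $\Delta$ bounds the left side of (4). Set $\tau=\min\{1,b+\Delta/b\}$. Two consequences follow, both proved in Appendix A.4:
$$\mathrm E\big[\hat g_j\mathbf 1\{\hat g_j>\tau\}\big]\le6b,\qquad \mathrm E\frac{g_j^2}{\max\{\tau,\hat g_j\}}\le6b.\tag{5}$$
The first limits the work wasted on false alarms. The second limits the variance caused by missed alarms. The price is an initial population of order $\tau/b$, which is at most $1+\Delta/b^2$.

For a polylogarithmic multiplier $n_*$, define along each trajectory
$$n_j=\text{the least power of two that is at least }\ \frac{n_*}{b}\max\{\tau,\hat g_1,\dots,\hat g_j\}.$$

**Algorithm 1: Estimate $\mu(V)$, given $\mu(V)\le b$**

1. Draw the grid, and place $n_0$ particles at $y_0=0$.
2. For $j=1,\dots,T$, move every particle independently by one step of (2). If $j<T$, compute its $\hat g_j$ and replace it by $n_j/n_{j-1}$ copies.
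3. Decode each particle by rounding the first $k$ coordinates of $y_T/\gamma_T$ to the nearest point of $\Omega$.
4. Return the sum of $1/n_{T-1}$ over the particles decoded into $V$.

Running Algorithm 1 for $b=1,\frac12,\frac14,\dots$ gives the upper bound.

**Theorem 5.1.** *Fix a query and $Q>1$. There is $C$ such that, whenever $s\le1/10$ and $L\le s/\lambda^C$,*
$$\mathrm{Cost}\le\lambda^C\min\{1/s,\ 1+d^DL/s^2\}.$$
*The algorithm calls the network only for $\lambda^{-C}\le t\le d\lambda^C$.*

### 5.2 Encoding Choice: Why Thresholds

Suppose each attribute takes at most $q$ values. Replace it by the indicators of its thresholds, which gives at most $dq$ Boolean attributes. A range predicate is now an affine function of at most two indicators. A conjunction of $r$ predicates thus has degree at most $r$ and involves at most $2r$ Boolean attributes.

For a network with loss $L\ll s$ on the encoded table, Theorem 5.1 gives
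$$\tilde O\big(1+(dq)^rL/s^2\big)\tag{6}$$
calls, with constants depending only on $r$ and $Q$. Each call now returns a longer vector, but $q$ has left the exponent.

## 6 Lower Bounds

### 6.1 Construction

Take $\alpha,\beta$ as in Theorem 2.1 and well-separated points $c_1,\dots,c_M$ in the unqueried attributes. Define
$$\mu_0=\frac1M\sum_{i=1}^M\beta\otimes\delta_{c_i},\qquad\mu_j=\mu_0+\frac1M(\alpha-\beta)\otimes\delta_{c_j}.\tag{7}$$
The query is empty under $\mu_0$ and has selectivity $\alpha(V)/M$ under $\mu_j$.

The network for $\mu_j$ answers as $\mu_0$ would, unless group $j$ has posterior weight above $\tau$. One call can therefore inspect at most $1/\tau$ groups. The loss is small because matching moments make $\alpha$ and $\beta$ nearly indistinguishable until the group has been identified.

Oracles that withhold information in this manner appear in [9]. The effect of matching moments under heavy Gaussian smoothing is studied in [17].

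### 6.2 Results

**Theorem 6.1.** *Fix a query and $Q>1$. There is $C$ such that, for $s\le1/C$, $d\ge C\log(1/s)$ and $N\ge C/s$,*
$$\mathrm{Cost}\ge\frac1C\min\Big\{\frac1s,\ 1+\frac{d^DL}{s^2\log^{D+1}(1/s)}\Big\}.$$
*If $L\ge Cs$, the cost is infinite.*

Theorems 5.1 and 6.1 together prove Theorem 1.1. They keep the attribute values fixed and let $d$ grow. The tables in [1] instead have few attributes with many values each, and the next theorem covers that case.

**Theorem 6.2.** *There is an absolute constant $C$ with the following property. Let $d\ge2$, $0<L\le1$ and $n=\lceil\log_2(1/(sL))\rceil$, and consider tables on $\{0,1/q,\dots,1\}^d$ with $N\ge n/s$. Take any range predicate on one attribute that accepts some value and rejects the next $n^2$ grid values on one side. If*
$$\Big(\frac{Cn^{5/2}}{q}\Big)^{d-1}\le s\le\frac1{CQ^2\sqrt n},$$
*then $\mathrm{Cost}\ge1/(CQ^2\sqrt n\,s)$.*

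For example, take $d=5$, $s=q^{-3}$ and $L=q^{-100}$, and let $q$ grow. A predicate rejecting half the values of one attribute needs $\Omega(q^3/\sqrt{\log q})$ calls in the numeric encoding. By (6), it needs only $\mathrm{polylog}(q)$ calls in the threshold encoding at the same loss.

Both finite lower bounds remain true if a call may instead draw a row from $\mu$ or return the exact frequency of a named row. So even an ideal pointwise estimator does not remove them. They do not cover summaries stored separately from the network, such as ADC's Gaussian mixture. A better worst-case guarantee must rely on such a summary, or on properties of the network beyond its loss.

## 7 Conclusion

For a fixed query, the worst-case cost of counting with a score network is determined, up to logarithms, by the selectivity, the loss, the dimension and the query's degree. The network beats sampling once $L$ falls below $s/d^D$, and its cost becomes polylogarithmic at $s^2/d^D$.

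These results are asymptotic. The logarithmic factors have not been optimized, we report no experiments, and the networks in the lower bounds are adversarial. The sharp dependence on a growing number of predicates remains open.

## A Proof of Theorems

Constants $C,c>0$ may change from line to line.

### A.1 Proof of Theorem 2.1

(1) Consider the polynomials of degree less than $D$ that vanish on $\Omega\setminus V$. Their restrictions to $V$ form a subspace of $\mathbb R^V$ that misses the open positive orthant. By separation, some nonzero $w\ge0$ is orthogonal to this subspace.

For $\deg p<D$, the sum $\sum_Vwp$ therefore depends only on $p|_{\Omega\setminus V}$, and so equals $\sum_{\Omega\setminus V}w'p$ for some $w'$. The signed measure $w-w'$ annihilates all such $p$, including constants, and it is nonnegative and nonzero on $V$. Let $\alpha$ and $\beta$ be its normalized positive and negative parts.

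(2) Each factor of $\prod_i\prod_{a\in A_i\setminus B_i}(x_i-a)$ is nonzero with constant sign on $V$, and the product vanishes on $\Omega\setminus V$. This gives the upper bound.

For the lower bound, fix $v\in V$. Take the tensor product of the divided differences on the sets $(A_i\setminus B_i)\cup\{v_i\}$. It annihilates every monomial of total degree less than $\sum_i|A_i\setminus B_i|$. Its support meets $V$ only at $v$, where its weight is nonzero. Hence a polynomial of such degree that vanishes on $\Omega\setminus V$ also vanishes at $v$. ∎

### A.2 Proof of Theorem 3.1

The bound on $T$ is immediate. Put $a=24\ell^{-3}$. At step $j$, abbreviate $h=h_j$, $\gamma=\gamma_j$ and $\pi=\pi_{y_j,\gamma_j}$. Call the state $y_j$ *regular* if
$$\pi\big(\sqrt h\,\|x-m\|>a\big)\le e^{-2\ell}\qquad\text{and}\qquad\sqrt h\,\|\hat m-m\|\le a^2 .$$
The state $y_0$ is regular because $h_0d\le2\ell^{-12}$.

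**Irregular states are rare under $\mathrm P$.** Let $j\ge1$. Let $X'$ be a posterior draw, conditionally independent of $X$ given $Y_\gamma$. Let $f_x$ be $\mu(x)$ times the density of $\mathcal N(\gamma x,\gamma I)$. Then
$$\mathrm P(X=x,X'=x')=\int\frac{f_xf_{x'}}{\sum_{x''}f_{x''}}\le\int\sqrt{f_xf_{x'}}=\sqrt{\mu(x)\mu(x')}\,e^{-\gamma\|x-x'\|^2/8}.$$
With $r=\sqrt{32\ell/\gamma}$, summing gives $\mathrm P(\|X-X'\|>r)\le Ne^{-4\ell}\le e^{-3\ell}$.

By Markov's inequality, outside a set of states of probability $e^{-\ell}$, some row $x_0$ has $\pi(\|x-x_0\|>r)\le e^{-2\ell}$. In that case $\|m-x_0\|\le r+\sqrt d\,e^{-2\ell}\le2r$. Since $3r\sqrt h\le a$, the first condition holds. Applying Markov's inequality to the second condition, we obtain
$$\mathrm P(y_j\text{ is irregular})\le e^{-\ell}+h_je(\gamma_j)^2/a^4.\tag{8}$$

**One step from a regular state.** Write the next state as $y_j+h\hat m+\sqrt h\,z$, and let $v_x=\sqrt h(x-\hat m)$. Under $\hat{\mathrm P}$ the vector $z$ is standard Gaussian. Under $\mathrm P$ its density relative to the standard Gaussian is
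$$R(z)=\sum_x\pi(x)e^{v_x\cdot z-\|v_x\|^2/2}=R_{\rm near}+R_{\rm far},$$
where a row is *near* if $\sqrt h\|x-m\|\le a$. Near rows have $\|v_x\|\le2a$. The vector $\bar v=\sum_{\rm near}\pi(x)v_x$ has norm at most $a^2+e^{-2\ell}\sqrt{hd}\le2a^2$.

Call the step *tame* if
$$|v_x\cdot z|\le6a\sqrt\ell\ \text{ for all near }x,\qquad|\bar v\cdot z|\le6a^2\sqrt\ell,\qquad R_{\rm far}\le e^{-\ell}.$$
Under $\hat{\mathrm P}$, tameness fails with probability at most $2(N+1)e^{-9\ell/2}+e^{-\ell}\le2e^{-\ell}$. Since $\hat{\mathrm E}R_{\rm near}^2\le e^{4a^2}$, Cauchy–Schwarz bounds the failure probability under $\mathrm P$ by
$$e^{-2\ell}+e^{2a^2}\sqrt{2e^{-\ell}}\le2e^{-\ell/2}.$$

On a tame step, Taylor expansion gives $R=1+\bar v\cdot z+O(a^2\ell)$. Hence $|\log R|\le\epsilon:=C\ell^{-5}$. By Bayes' rule the new posterior is $\pi(x)e^{v_x\cdot z-\|v_x\|^2/2}/R$, so
$$u_{j+1}\le(2u_j+e^{-\ell})/R\le3u_j+2e^{-\ell}.$$

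**Accumulating the steps.** Let $\xi_j=\log R$ for a tame step from a regular state, and let $\xi_j=0$ otherwise. The failure probabilities above give $|\hat{\mathrm E}[R-1;\text{tame}]|\le2e^{-\ell/2}$. On tame steps, both $\log R$ and $R\log R$ equal $R-1+O(\epsilon^2)$. The conditional mean of $\xi_j$ is thus $O(\epsilon^2)$ under both laws.

Since $T\epsilon^2\le C\ell^{-2}$, the maximal form of Azuma's inequality applies. Under either law, some partial sum of the $\xi_j$ leaves $[-\eta,\eta]$ with probability at most $2e^{-c\eta^2\ell^2}\le e^{-\ell}$.

Call $(y_0,\dots,y_j)$ *good* if $y_0,\dots,y_{j-1}$ are regular, all its steps are tame, and all its partial sums lie in $[-\eta,\eta]$. Parts 1 and 2 follow.

A path that is not good has a non-tame step from a regular state, an excessive partial sum, or a good prefix ending at an irregular state. By part 1, the last event at a given step has probability at most twice the bound (8) under either law. The total failure probability is at most
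$$2Te^{-\ell/2}+e^{-\ell}+2(Te^{-\ell}+\Lambda/a^4)\le\delta.\qquad∎$$

### A.3 Proof of Theorem 4.1

Powers of linear forms span the polynomials. So $f$ is a constant plus a fixed linear combination of terms $(v\cdot x)^i$, where $i\le D$ and $v$ is a unit vector in the first $k$ coordinates. It follows that $g$ is a fixed polynomial in the first $D$ posterior cumulants of finitely many variables $v\cdot X$.

For one such $v$, the cumulant of order $i+1$ is $\varphi^{(i)}(0)$, where
$$\varphi(\zeta)=v\cdot m(y+\zeta v,\gamma)=\frac{\mathrm E_\pi[(v\cdot X)e^{\zeta v\cdot X}]}{\mathrm E_\pi e^{\zeta v\cdot X}}.$$
For complex $|\zeta|\le1/(2\sqrt k)$, the denominator is within $e^{1/2}-1<0.65$ of $1$. Hence $\varphi$ is analytic and bounded by $5\sqrt k$ on that disc. In particular, the cumulants lie in a fixed bounded interval.

Set
$$n=\lceil\ell\rceil,\qquad\sigma=\min\Big\{\frac1{8\sqrt k},\ \frac14\sqrt{\gamma/\ell}\Big\}.$$
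By Cauchy's estimate, $\xi\mapsto\varphi(\sigma\xi)$ is within $C4^{-n}$ on $[-1,1]$ of its Taylor polynomial of degree $n-1$.

Interpolate the values $v\cdot\hat m(y+\sigma\xi_lv,\gamma)$ at the $n$ Chebyshev nodes $\xi_l$. Estimate $\varphi^{(i)}(0)$ by $\sigma^{-i}$ times the $i$th derivative of the interpolant at $0$. The Lebesgue constant of these nodes is at most $n$. Markov's polynomial inequality gives $\|p^{(i)}\|_\infty\le n^{2i}\|p\|_\infty$ on $[-1,1]$ when $\deg p<n$. The error is therefore at most
$$n^{2i+1}\sigma^{-i}\Big(C4^{-n}+\max_l\|(\hat m-m)(y+\sigma\xi_lv,\gamma)\|\Big).\tag{9}$$

Clip the estimates to the fixed interval, substitute them into the polynomial for $g$, and clip the result to $[0,1]$. This defines $\hat g$. The polynomial is Lipschitz on the clipping region, so $|\hat g-g|$ is at most a constant times the largest error (9).

It remains to control the shifted evaluations. Let $\|w\|\le\sigma$. Given $X$, the log density ratio of $Y_\gamma+w$ to $Y_\gamma$, evaluated at a sample of the former, is
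$$w\cdot Z/\sqrt\gamma+\|w\|^2/(2\gamma),\qquad Z\sim\mathcal N(0,I).$$
It exceeds $1$ only if a standard normal variable exceeds $3\sqrt\ell$. Since $\|\hat m-m\|^2\le d$,
$$\mathrm E\|(\hat m-m)(Y_\gamma+w,\gamma)\|^2\le3e(\gamma)^2+de^{-2\ell}.$$
Now square (9), bound the maximum of the squares by their sum, and use $i\le D-1$. ∎

### A.4 Proof of Theorem 5.1

**Parameters.** Choose $\eta>0$ so that $\theta=600\eta$ satisfies $\theta\le1/8$ and $(1-4\theta)^{-1}\le Q$. Let $\omega$ be the least distance between two points of $\Omega$. Set $\ell=C_0\lambda$ and $\Gamma=8\ell/\omega^2$, where $C_0$ is large in terms of the query and $\eta$. Theorem 3.1 then applies, and all calls lie in the stated range of $t$.

By (1), $\Lambda\le400L$ with probability at least $0.99$. Condition on such a grid. If $C_0$ and the constant in the hypothesis are large, then $\delta\le\eta s$. Moreover, by (4) we may use the known quantity
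$$\Delta=\ell^{C_1}d^DL+s^2$$
for a suitable constant $C_1$. Fix $b\in[s,1]$ with $\mu(V)\le b$.

**Proof of (5).** We have $\mathrm Eg_j\le b$, which settles the case $\tau=1$. Otherwise $\Delta/\tau\le b$. Each integrand in (5) is pointwise at most
$$2g_j+4(\hat g_j-g_j)^2/\tau .$$
For the first, distinguish whether $\hat g_j\le2g_j$. For the second, distinguish whether $g_j\le2\hat g_j$. Taking expectations proves (5). With $\hat g_0=0$ it also holds for $j=0$, since $g_0\le b\le\tau$.

**Bias.** By induction on $j$, the expected sum of a function $\psi$ of the history, over the particles present after cloning at step $j$, equals $\hat{\mathrm E}[n_j\psi]$. Consequently, for any path event $F$, the total weight $S_F$ of the final particles in $F$ has mean $\hat{\mathrm P}(F)$.

Let $\mathcal E$ be the event that the endpoint is decoded into $V$, so that the output is $S_{\mathcal E}$. Let
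$$G=\mathcal E\cap\{\text{the path is good}\}\cap\{u_T\ge1/2\}.$$
Under $\mathrm P$, decoding errs with probability at most $|\Omega|e^{-\Gamma\omega^2/8}\le\delta$. Therefore
$$\mathrm P(\mathcal E,\,u_T<1/2)\le2\,\mathrm P(\mathcal E,\,X\notin V)\le2\delta,$$
and $|\mathrm P(G)-\mu(V)|\le4\delta$. Theorem 3.1 now gives
$$|\hat{\mathrm P}(G)-\mu(V)|\le7\eta b,\qquad\hat{\mathrm P}(\mathcal E\setminus G)\le5\eta b.\tag{10}$$

**Variance.** Let $H_j=\hat{\mathrm P}(G\mid y_0,\dots,y_j)$, and set $n_T=n_{T-1}$. The sum of $H_j/n_j$ over the particles is a martingale from $\hat{\mathrm P}(G)$ to $S_G$. Cloning preserves total weight, and particles move independently. Hence
$$\operatorname{Var}S_G\le\sum_{j=0}^{T-1}\hat{\mathrm E}\big[H_{j+1}^2/n_j\big].$$

The variable $H_{j+1}$ vanishes unless its prefix is good. On a good prefix, Theorem 3.1, the martingale property of $u_j$, and (3) give
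$$H_{j+1}\le e^{2\eta}\,\mathrm P(u_T\ge1/2\mid y_0,\dots,y_{j+1})\le2e^{2\eta}u_{j+1}\le C(g_j+e^{-\ell}).$$
Change measure on good prefixes, and use (5) together with $e^{-\ell}\le b\le\tau$:
$$\operatorname{Var}S_G\le\frac{Cb}{n_*}\sum_{j<T}\mathrm E\frac{g_j^2+e^{-2\ell}}{\max\{\tau,\hat g_j\}}\le\frac{C_2Tb^2}{n_*}.$$

Take $n_*=C_2T/\eta^2$, with $C_2\ge1$. Apply Chebyshev's inequality to $S_G$ and Markov's inequality to $S_{\mathcal E\setminus G}$. By (10), with probability at least $0.98$,
$$|S_{\mathcal E}-\mu(V)|\le(7+10+500)\eta b\le\theta b.$$

**Number of calls.** We have
$$n_j\le\frac{2n_*}{b}\Big(\tau+\sum_{i\le j}\hat g_i\mathbf 1\{\hat g_i>\tau\}\Big).$$
By (5) and Theorem 3.1, each summand has $\hat{\mathrm P}$-mean at most $6e^\eta b+\delta\le8b$. The expected number of calls is thus at most
$$C\ell Tn_*(\tau/b+8T)\le\lambda^C\min\{1/s,\ 1+d^DL/s^2\}.$$
Abort a run that exceeds $100$ times this bound. Including the choice of grid, a run succeeds with probability at least $0.96$.

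**Finding $b$.** For $b=1,\frac12,\dots$, let $\hat S$ be the median of $C\lambda$ independent runs. Stop and output $\hat S$ as soon as $\hat S\ge b/4$ or $b<2s$. There are $O(\lambda)$ rounds.

If a round is accurate and does not stop, then $\mu(V)\le b/4+\theta b\le b/2$ and $b/2\ge s$. The next round is therefore valid. By a union bound, all rounds are accurate with probability at least $2/3$. At termination $\max\{\hat S,s\}\ge b/4$ and the error is at most $\theta b$, so the Q-error is at most $(1-4\theta)^{-1}\le Q$. ∎

### A.5 Estimates for the Hard Tables

Let $\alpha,\beta$ be distributions on $[0,1]^k$ that agree on polynomials of degree less than $D$, with $\beta(V)=0<\alpha(V)$. Put
$$M=\lfloor\alpha(V)/(2Q^2s)\rfloor$$
and assume $M\ge2$. Let $c_1,\dots,c_M\in\mathbb R^{d-k}$ have pairwise distances in $[a,R]$, and let $0<\tau\le1/2$.

Write $y=(y',y'')\in\mathbb R^k\times\mathbb R^{d-k}$. Let $w_j(y'',\gamma)$ be the posterior probability of $c_j$ under $\mu_0$, and let $m_j$ be the exact denoiser of the table $\mu_j$ in (7). Give $\mu_0$ the network $m_0$, and give $\mu_j$ the network
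$$\hat m_j=m_j\mathbf 1\{w_j>\tau\}+m_0\mathbf 1\{w_j\le\tau\}.$$

**An algorithm correct on all these instances makes at least $M\tau/3$ calls.** A correct output is at most $Qs$ for $\mu_0$ and at least $2Qs$ for $\mu_j$. Run the algorithm on all instances with the same randomness. Say that a call *exposes* $j$ if $w_j>\tau$ at the queried point.

The runs on $\mu_0$ and $\mu_j$ coincide unless the former exposes $j$. So the run on $\mu_0$ exposes each $j$ with probability at least $1/3$. Since $\sum_jw_j=1$, a call exposes at most $1/\tau$ indices, which proves the claim. A row sample or a frequency lookup involves at most one group, so the argument covers those calls too.

**A bound on the loss.** Define
$$F_\alpha(y')=\int e^{y'\cdot x-\gamma\|x\|^2/2}\,d\alpha(x),$$
define $F_\beta$ likewise, and set $r=F_\alpha/F_\beta-1\ge-1$. The density of $Y_\gamma$ under $\mu_j$ relative to $\mu_0$ is $1+w_jr$, and
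$$m_j-m_0=\nabla\log(1+w_jr).$$

Where $w_j\le\tau$ we have $1+w_jr\ge1/2$. Also $\|\nabla w_j\|\le Rw_j$, and the blocks $y',y''$ are independent under $\mu_0$. Writing $\mathrm E_0$ for expectation under $\mu_0$, we obtain
$$\mathcal L(\mu_j,\hat m_j)\le\int_0^\infty\mathrm E_0[w_j^2;\,w_j\le\tau]\ \mathrm E_0\big[\|\nabla r\|^2+R^2r^2\big]\,d\gamma.$$

The first factor is at most $(\tau/M)\,\mathrm P(w_j\le1/2\mid c_j)$. The event $w_j\le1/2$ implies $\sum_{i\ne j}\sqrt{w_i/w_j}\ge1$. Given $c_j$, the $i$th term has mean $e^{-\gamma\|c_i-c_j\|^2/8}$. Therefore
$$\mathcal L(\mu_j,\hat m_j)\le\frac\tau M\int_0^\infty\min\{1,Me^{-\gamma a^2/8}\}\ \mathrm E_0\big[\|\nabla r\|^2+R^2r^2\big]\,d\gamma.\tag{11}$$

**The effect of matching moments.** The coefficient of $\zeta^i$ in $\exp(\zeta y'\cdot x-\zeta^2\gamma\|x\|^2/2)$ is a homogeneous polynomial of degree $i$ in $x$. The integral of this function against $\alpha-\beta$ therefore vanishes to order $D$ at $\zeta=0$. With an extra factor $x$ in the integrand, it vanishes to order $D-1$. At $\zeta=1$ these two integrals equal $F_\alpha-F_\beta$ and its gradient.

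Divide them by $\zeta^D$ and $\zeta^{D-1}$ respectively, and apply the maximum principle on $|\zeta|\le K$, for any $K\ge1$. Using $F_\beta\ge e^{-\sqrt k\|y'\|-k\gamma/2}$ and $\|\nabla\log F_\beta\|\le\sqrt k$, we get
$$|r|\le2K^{-D}\Psi,\qquad\|\nabla r\|\le4\sqrt k\,K^{-(D-1)}\Psi,\qquad\Psi=e^{2K\sqrt k\|y'\|+K^2k\gamma}.\tag{12}$$

Under $\mu_0$ we have $\|y'\|\le\sqrt k\gamma+\sqrt\gamma\|Z\|$ with $Z\sim\mathcal N(0,I_k)$. For either $K=2$ or $K=1+\gamma^{-1/2}$, it follows that $\mathrm E_0\Psi^2\le Ce^{C\gamma}$, with $C$ depending only on $k$.

### A.6 Proof of Theorem 6.1

Take $\alpha,\beta$ from Theorem 2.1. The tables (7) have at most $|\Omega|M\le N$ rows. Since $d\ge C\log(1/s)$, the Gilbert–Varshamov bound supplies $M$ points of $\{0,1\}^{d-k}$ at pairwise Hamming distance at least $d/8$. We may thus take $a^2=d/8$ and $R^2=d$.

With $K=1+\gamma^{-1/2}$, inequalities (11) and (12) give
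$$\mathcal L(\mu_j,\hat m_j)\le\frac{C\tau}M\int_0^\infty\min\{1,Me^{-\gamma d/64}\}\,(\gamma^{D-1}+d\gamma^D)\,e^{C\gamma}\,d\gamma .$$
Split the integral at $\gamma_*=128(\log M)/d\le1$. The first part is at most $C(\gamma_*^D+d\gamma_*^{D+1})$. Beyond $\gamma_*$ we have $Me^{-\gamma d/64+C\gamma}\le e^{-\gamma d/256}$, so the second part is at most $Cd^{-D}$. Hence
$$\mathcal L(\mu_j,\hat m_j)\le\frac{C\tau(\log M)^{D+1}}{Md^D}.$$

For $L>0$, choose $\tau=\min\{1/2,\ cLMd^D/(\log M)^{D+1}\}$. All the networks then have loss at most $L$, so at least $M\tau/3$ calls are necessary. At least one call is necessary for every $L\ge0$. Since $M\asymp1/s$, the stated bound follows.

For the last claim, take a row $x$ that fails the query and a row $x'$ that satisfies it. Let $p=2Q^2s\le1/2$, and put
$$\mu=\delta_x,\qquad\nu=(1-p)\delta_x+p\delta_{x'}.$$
The exact denoiser of $\nu$ has loss zero for $\nu$. By Girsanov's theorem, its loss for $\mu$ over any interval $[0,\Gamma]$ is the KL divergence of the path law under $\mu$ from that under $\nu$. This is at most $-\log(1-p)\le2p$, because $\nu\ge(1-p)\mu$.

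So when $L\ge4Q^2s$, one network is admissible for two tables that have no correct answer in common. ∎

### A.7 Proof of Theorem 6.2

Rescale all attributes so that a grid step has length $1/n^2$. Translate, and reflect if necessary, so that the predicate accepts $0$ and rejects every grid value in $(0,1]$. These operations preserve the loss.

Let $J=\mathrm{Bin}(2n,1/2)-n$. Let $\alpha$ and $\beta$ be the laws of $J^2/n^2$ conditioned on $J$ being even and odd, respectively. The idea of placing the nodes at squares comes from the dual polynomial for OR [18].

The $2n$th finite difference annihilates polynomials of degree less than $2n$, so $\mathrm E[(-1)^Jp(J)]=0$ for every such $p$. Thus both parities have probability $1/2$, and $\alpha,\beta$ agree on polynomials of degree less than $n$. Moreover,
$$\beta(V)=0,\qquad\alpha(V)=2\binom{2n}n4^{-n}\ge n^{-1/2}.$$

By the upper bound on $s$, the number $M$ from A.5 satisfies $M\ge2$ and
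$$\frac1{4Q^2\sqrt n\,s}\le M\le\frac1{2s}.$$
In particular $\log M\le n$, and the tables have at most $(n+1)M\le N$ rows.

In the other $d-1$ attributes, take a cubic sublattice with spacing $\lceil C'n^{5/2}\rceil$ grid steps, where $C'$ is a large absolute constant. In the rescaled units its spacing is $a\ge C'\sqrt n$. By the lower bound on $s$, it has at least $1/s$ points. Choose $M$ of them forming a connected set, so that we may take $R=aM$.

Splitting at $\gamma=16n/a^2\le1$ shows that
$$\int_0^\infty\min\{1,Me^{-\gamma a^2/8}\}\,e^{C\gamma}\,d\gamma\le Cn/a^2.$$
Apply (11) and (12) with $k=1$, $D=n$, $K=2$ and $\tau=1/2$. All constants are now absolute, and
$$\mathcal L(\mu_j,\hat m_j)\le CnM4^{-n}\le Cn2^{-n}L\le L.$$
Here we used $2^{-n}\le sL$, and the fact that $n\ge\log_2(1/s)$ is large. At least $M/6$ calls are therefore necessary. ∎

## References

[1] X. Mu, Z. Zhou, Z. Shang, C. Zhou, G. Fu, G. Yan, G. Li and Z. Ma. Downsizing diffusion models for cardinality estimation. arXiv:2510.20681, 2025.

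[2] B. Li, Y. Lu, C. Wang and S. Kandula. Q-error bounds of random uniform sampling for cardinality estimation. arXiv:2108.02715, 2021.

[3] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

[4] M. Finzi et al. User-defined event sampling and uncertainty quantification in diffusion models for physical dynamical systems. arXiv:2306.07526, 2023.

[5] Z. Guo, W. Tang and R. Xu. Conditional diffusion guidance under hard constraint: a stochastic analysis approach. arXiv:2602.05533, 2026.

[6] A. Subedi, T. Reichelt, C. Williams, P. Stier, Y. W. Teh and S. Syed. Steering diffusion models to rare events with sequential Monte Carlo. arXiv:2610.08652, 2026.

[7] A. Moitra, A. Risteski and D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026.

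[8] S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.

[9] Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

[10] S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

[11] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.

[12] Y. Song, C. Durkan, I. Murray and S. Ermon. Maximum likelihood training of score-based diffusion models. NeurIPS, 2021.

[13] A. Dytso, H. V. Poor and S. Shamai. Conditional mean estimation in Gaussian noise: a meta derivative identity with applications. *IEEE Transactions on Information Theory*, 2023.

[14] H. Manor and T. Michaeli. On the posterior distribution in denoising: application to uncertainty quantification. ICLR, 2024.

[15] H. Kahn and T. E. Harris. Estimation of particle transmission by random sampling. *National Bureau of Standards Applied Mathematics Series* 12, 1951.

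[16] T. Dean and P. Dupuis. Splitting for rare event simulation: a large deviation approach to design and analysis. *Stochastic Processes and their Applications*, 2009.

[17] H.-B. Chen and J. Niles-Weed. Asymptotics of smoothed Wasserstein distances. *Potential Analysis*, 2022.

[18] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
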